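\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corol}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{quest}[thm]{Question}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\claim}[1]{\medskip\noindent\textbf{Claim #1:}}

\begin{document}

\title[Non-archimedean transportation of measures]{Non-archimedean transportation of measures and the $G$-value property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Megrelishvili and Shlossberg proved that a finite non-archimedean (NA) transportation problem on an ultra-metric space has an optimal plan with values in the group generated by the data. They proposed to find a continuous version. We extend their theorem to measures on arbitrary ultra-metric spaces, with a closed formula for the optimal cost and an explicit optimal plan which is linear in the measure. We then treat all lower semicontinuous costs on compact zero-dimensional spaces. Here a duality formula holds over every complete NA valued field, and optimal plans always exist if and only if the field is spherically complete. More generally, an ultra-normed abelian group $G$ always admits $G$-valued plans attaining the dual value if and only if $G$ is spherically complete and its balls around zero are cotorsion groups.
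\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Kantorovich ultra-norms were introduced by Megrelishvili and Shlossberg \cite{MS} in order to study a non-archimedean (briefly, NA) transportation problem. One is given points $x_1,\dots,x_m$ of an ultra-pseudometric space $(X,d)$ and elements $\lambda_1,\dots,\lambda_m$, with sum zero, of an NA valued field $\F$. The main result of that paper \cite[Theorems 4.3 and 5.6]{MS} says that the Kantorovich ultra-seminorm of $u=\sum\lambda_ix_i$ satisfies
\begin{equation}\label{eq:MS}
\|u\|=\min\Big\{\max_{i,j}|c_{ij}|\,d(x_i,x_j):\ c_{ij}\in G_u,\ \ \sum_j c_{ij}-\sum_j c_{ji}=\lambda_i\ \ \forall i\Big\},
\end{equation}
where $G_u$ is the additive group generated by the $\lambda_i$. Thus an optimal plan exists, it stays on the support of $u$, and it has values in $G_u$ (the \emph{$G$-value property}). The passage from finite sums to measures is posed as a problem in \cite[Section 9]{MS}.

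We solve this problem and determine what happens when the ultra-metric is replaced by a general cost. The setting is described in Section \ref{s:problem}. The datum is a measure $\mu$ of total mass zero, with values in $\F$ or in any ultra-normed abelian group $G$. A plan is a measure $\pi$ on $X\times X$ whose marginals differ by $\mu$. Its cost $C_c(\pi)$ is the NA integral norm of the cost function $c$. For finitely supported plans this is the max-cost in (\ref{eq:MS}).

In Section \ref{s:ultra} we prove that on every ultra-metric space
$$\min_\pi C_d(\pi)=\sup\big\{r\,|\mu(B(x,r))|:\ x\in X,\ r>0\big\},$$
provided that $G$ is complete or $\mu$ has compact support (Theorem \ref{t:ultra}). An optimal plan is given by an explicit series which is linear in $\mu$. It stays on the support of $\mu$. Its values lie in the closure of the group $G_\mu$ generated by the values of $\mu$, and in $G_\mu$ itself if the support is compact. The case of finite support gives (\ref{eq:MS}) for every $\F$ (Corollary \ref{c:finite}).

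For a general cost on a compact zero-dimensional space, balls have to be replaced by clopen sets. The dual value is
$$W_c(\mu)=\sup_{U\text{ clopen}}\ |\mu(U)|\cdot\inf\{c(x,y):\ U\text{ contains exactly one of }x,y\}.$$
In Section \ref{s:cont} we show that it is the infimum of the costs of $G_\mu$-valued plans whenever $c$ is finite and continuous. If $c$ is a continuous metric, not necessarily an ultra-metric, then this infimum is a minimum (Theorem \ref{t:cont}).

Our main result, Theorem \ref{t:main}, deals with all lower semicontinuous costs $c:X\times X\to[0,\infty]$. It states that
$$W_c(\mu)=\min\{C_c(\pi):\ \pi\text{ is a $G$-valued plan for }\mu\}$$
holds for all compact $X$, all such $c$ and all $G$-valued $\mu$ \emph{if and only if $G$ is spherically complete and all its closed balls around zero are cotorsion groups}. Consequently, there is no duality gap over any complete NA valued field, and the minimum always exists precisely over the spherically complete ones (Theorem \ref{t:fields}). So it always exists over $\Q_p$, but not over $\mathbb C_p$, a distinction which the finite problem cannot detect. The proof rests on an extension theorem for contractive homomorphisms, established in Section \ref{s:ext}.

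Several earlier ideas are used. Our measures and their norm functions are those of the NA integration theory in van Rooij \cite[Chapter 7]{ro}. Qiu \cite{Qiu} studied ultra-metrics on sets of such measures. For real measures on compact ultra-metric spaces, the transportation cost is expressed through the masses of balls in Kloeckner \cite{Kl}. The nearest point retractions of Section \ref{s:ultra} are those used by C\'uth and Doucha \cite{CD} for real Lipschitz-free spaces, and the resulting expansion is of van der Put type. Condition (2) of Theorem \ref{t:main} is an NA counterpart of the supply-demand theorem, whose version for real measures can be found in Lov\'asz \cite{Lov}. Spherical completeness enters as in Ingleton's Hahn--Banach theorem \cite{Ing}. Cotorsion groups are known to govern the common extension problem for group-valued charges, by the work of Bhaskara Rao and Shortt \cite{BS} and of Rangaswamy and Reid \cite{RR}. That result, which involves neither norms nor costs, is the algebraic predecessor of Theorem \ref{t:main}.

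\section{Continuous non-archimedean transportation problem}\label{s:problem}

\subsection{Preliminaries}

All groups are abelian. We use the conventions $0\cdot\infty=0$, $\sup\emptyset=0$ and $\inf\emptyset=\infty$.

An \emph{ultra-seminorm} on a group $G$ is a function $|\cdot|:G\to[0,\infty)$ with $|0|=0$ and $|a-b|\le\max\{|a|,|b|\}$. In particular, $|na|\le|a|$ for $n\in\Z$. It is an \emph{ultra-norm} if it vanishes only at $0$. Additive subgroups of NA valued fields are the basic examples. A \emph{contraction} is a homomorphism which does not increase the ultra-seminorm.

For $t\ge0$ the set $G_{\le t}:=\{a\in G:|a|\le t\}$ is a subgroup, and its cosets are the \emph{balls} of radius $t$ in $G$. If the distance between the centers of two balls does not exceed the larger radius, then one ball contains the other. An ultra-normed group is \emph{spherically complete} if every chain of balls has a common point. It suffices to check this for decreasing sequences of balls with strictly decreasing radii. A spherically complete group is complete. The converse holds if the non-zero values of the norm lie in $\{\lambda^k:k\in\Z\}$ for some $\lambda>1$, because then a decreasing sequence of balls either stabilizes or has diameters tending to zero.

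A group $H$ is \emph{cotorsion} if $\operatorname{Ext}(\Q,H)=0$ (see \cite{Fu}). Consider the free resolution of $\Q$ with generators $e_n\mapsto 1/n!$ and relations $e_n-(n+1)e_{n+1}$. It shows that $H$ is cotorsion if and only if, for every sequence $(b_n)_{n\ge1}$ in $H$, the system
\begin{equation}\label{eq:cot}
a_n-(n+1)a_{n+1}=b_n\qquad(n\ge1)
\end{equation}
has a solution in $H$. Only this description will be used.

\subsection{Measures}

By a \emph{space} we mean a nonempty zero-dimensional Hausdorff space. From now on $G$ is an ultra-normed group.

\begin{defi}
A \emph{$G$-valued measure} on a space $X$ is a finitely additive map $\mu$ from the clopen subsets of $X$ to $G$ such that:
\begin{enumerate}
\item $\|\mu\|_\infty:=\sup_U|\mu(U)|<\infty$;
\item (tightness) for every $\varepsilon>0$ there is a compact $K\subseteq X$ such that $|\mu(U)|\le\varepsilon$ for all clopen $U$ disjoint from $K$.
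\end{enumerate}
We call $\mu$ \emph{balanced} if $\mu(X)=0$. The subgroup generated by its values is denoted by $G_\mu$. Its \emph{norm function} is
$$N_\mu(x):=\inf_{U\ni x}\ \sup_{V\subseteq U}|\mu(V)|\qquad(U,V\text{ clopen}),$$
and $\supp\mu$ is the closure of $\{x:N_\mu(x)>0\}$.
\end{defi}

Tightness is automatic if $X$ is compact. Clearly $N_{\mu+\nu}\le\max\{N_\mu,N_\nu\}$. We write $a\delta_x$ for the mass $a\in G$ placed at $x$. If $\mu=\sum_{i=1}^m a_i\delta_{x_i}$ with distinct $x_i$, then $N_\mu(x_i)=|a_i|$ and $N_\mu=0$ elsewhere. The following lemma is standard for fields \cite[Chapter 7]{ro}.

\begin{lemma}\label{l:N}
Let $\mu$ be a measure on $X$.
\begin{enumerate}
\item The set $\{N_\mu\ge\varepsilon\}$ is compact for every $\varepsilon>0$.
\item If $\mu(U)\ne0$, then $N_\mu(x)\ge|\mu(U)|$ for some $x\in U$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The function $N_\mu$ is upper semicontinuous. So our set is a closed subset of the compact set given by tightness for $\varepsilon/2$.

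(2) Put $s=|\mu(U)|$ and suppose that $N_\mu<s$ on $U$. Take the compact set $K$ given by tightness for $s/2$. Cover $K\cap U$ by finitely many clopen subsets of $U$, all of whose clopen subsets have measure of norm less than $s$. We may make these sets disjoint. The rest of $U$ misses $K$. Hence $\mu(U)$ is a finite sum of elements of norm less than $s$, a contradiction.
\end{proof}

For compact $X$ and $f\in C(X,\Z)$ put $\int f\,d\mu:=\sum_k k\,\mu(f^{-1}(k))$. This finite sum is additive in $f$, and Lemma \ref{l:N} gives
\begin{equation}\label{eq:int}
\Big|\int f\,d\mu\Big|\le\sup\{N_\mu(x):f(x)\neq0\}.
\end{equation}

\subsection{Formulation of the problem}

\begin{defi}
Let $\mu$ be a balanced measure on $X$. A \emph{plan} for $\mu$ is a measure $\pi$ on $X\times X$ such that
$$\partial\pi(U):=\pi(U\times X)-\pi(X\times U)=\mu(U)$$
for every clopen $U\subseteq X$. Its \emph{cost} with respect to $c:X\times X\to[0,\infty]$ is
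$$C_c(\pi):=\sup_{x,y\in X}N_\pi(x,y)\,c(x,y).$$
\end{defi}

Put $\nabla f(x,y):=f(x)-f(y)$. If $X$ is compact, then $\pi$ is a plan for $\mu$ if and only if
\begin{equation}\label{eq:plan}
\int\nabla f\,d\pi=\int f\,d\mu\qquad\forall f\in C(X,\Z).
\end{equation}

For a clopen set $U$ let $\Gamma(U):=\{(x,y):1_U(x)\ne1_U(y)\}$, and define
$$W_c(\mu):=\sup_U\ |\mu(U)|\inf_{\Gamma(U)}c .$$

\begin{lemma}\label{l:weak}
Let $\pi$ be a plan for $\mu$. If $\mu(U)\ne0$, then $N_\pi(e)\ge|\mu(U)|$ for some $e\in\Gamma(U)$. Consequently, $C_c(\pi)\ge W_c(\mu)$ for every $c$.
\end{lemma}
\begin{proof}
We have $\mu(U)=\pi(U\times(X\setminus U))-\pi((X\setminus U)\times U)$. One of the two terms has norm at least $|\mu(U)|$. Now apply Lemma \ref{l:N}.
\end{proof}

The number $W_c(\mu)$ does not change if $G$ is enlarged. So a $G$-valued plan of cost $W_c(\mu)$ remains optimal among plans with values in any ultra-normed group or field containing $G$. The existence of optimal plans and the $G$-value property are therefore both covered by the following question.

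\begin{quest}
When does a balanced $G$-valued measure $\mu$ have a $G$-valued plan of cost $W_c(\mu)$?
\end{quest}

\section{Ultra-metric costs}\label{s:ultra}

Let $(X,d)$ be an ultra-metric space, and write $B(x,r):=\{y\in X:d(x,y)<r\}$. Let $S\subseteq X$ be nonempty, closed and separable. Fix a finite or infinite sequence $x_0,x_1,\dots$ of distinct points of $S$ which is dense in $S$. For $n\ge1$ put
$$\rho_n:=\min_{k<n}d(x_n,x_k),\qquad B_n:=B(x_n,\rho_n),$$
and let $y_n$ be the first of the points $x_0,\dots,x_{n-1}$ at distance $\rho_n$ from $x_n$.

By Lemma \ref{l:N}, the support of every measure on $X$ is separable. So for $\mu\neq0$ one may take $S=\supp\mu$ below.

\begin{thm}[Min-attaining Theorem for measures]\label{t:ultra}
Assume that $G$ is complete or that $S$ is compact. Let $\mu$ be a balanced $G$-valued measure on $X$ with $\supp\mu\subseteq S$. Then the series
\begin{equation}\label{eq:series}
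\pi:=\sum_{n\ge1}\mu(B_n)\big(\delta_{(x_n,y_n)}-\delta_{(x_n,x_n)}\big)
\end{equation}
converges on every clopen set and defines a plan for $\mu$ with the following properties.
\begin{enumerate}
\item $\supp\pi\subseteq S\times S$.
\item The values of $\pi$ lie in the closure of $G_\mu$. If $S$ is compact, they lie in $G_\mu$.
\item $\pi$ is optimal for $d$, and also for every cost $c=h\circ d$, where $h:[0,\infty)\to[0,\infty)$ is non-decreasing and $h(0)=0$. Moreover,
$$C_c(\pi)=W_c(\mu)=\sup_{x\in X,\,r>0}h(r)\,|\mu(B(x,r))|=\sup_{n\ge1}h(\rho_n)\,|\mu(B_n)|.$$
\end{enumerate}
\end{thm}

\begin{proof}
Let $r_n(x)$ be the first of the points $x_0,\dots,x_n$ which is nearest to $x$. If the sequence $(x_n)$ is finite, we let $r_n$ remain constant after its last index.

\claim{1} Outside $B_n$ we have $r_n=r_{n-1}$. For $x\in B_n$ we have $r_n(x)=x_n$, $r_{n-1}(x)=y_n$ and $d(x,y_n)=\rho_n$.

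\begin{proof}
If $x\in B_n$, then $d(x,x_k)=d(x_n,x_k)\ge\rho_n>d(x,x_n)$ for all $k<n$. This gives the second assertion. If $x\notin B_n$, then $d(x,y_n)\le\max\{d(x,x_n),\rho_n\}=d(x,x_n)$. So $r_n(x)\ne x_n$, which gives the first.
\end{proof}

For a compact set $K\subseteq S$ put
$$I(K):=\{n\geq 1:B_n\cap K\ne\emptyset\},\qquad K':=K\cup\{x_n,y_n:n\in I(K)\}.$$

\claim{2} Let $K\subseteq S$ be compact.
\begin{enumerate}
\item[(a)] $K'$ is compact, and for every $\eta>0$ only finitely many $n\in I(K)$ satisfy $\rho_n\ge\eta$.
\item[(b)] If $A\subseteq X\times X$ is clopen, then $1_A(x_n,y_n)=1_A(x_n,x_n)$ for all but finitely many $n\in I(K)$.
\item[(c)] If $U\subseteq X$ is clopen, then $1_U\circ r_n=1_U$ on $K$ for all large $n$.
\end{enumerate}

\begin{proof}
For every $\eta>0$ finitely many of the balls $B(x_k,\eta)$ cover $K$. Hence $\eta_n:=\sup_{z\in K}d(z,r_n(z))$ tends to $0$. For $n\in I(K)$ choose $z_n\in B_n\cap K$. By Claim 1,
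$$d(z_n,x_n)<d(z_n,y_n)=\rho_n\le\eta_{n-1}.$$
In particular, every neighborhood of $K$ contains all but finitely many points of $K'$. This proves (a). By compactness there is $\eta>0$ such that, for every $z\in K$, the function $1_A$ is constant on $B(z,\eta)\times B(z,\eta)$ and $1_U$ is constant on $B(z,\eta)$. This proves (b) and (c).
\end{proof}

For $\varepsilon>0$ let $K_\varepsilon:=\{N_\mu\ge\varepsilon\}$. By Lemma \ref{l:N} this is a compact subset of $S$, and $|\mu(V)|<\varepsilon$ for every clopen $V$ disjoint from it. In particular,
\begin{equation}\label{eq:small}
|\mu(B_n)|<\varepsilon\qquad\forall n\notin I(K_\varepsilon).
\end{equation}

\claim{3} Formula (\ref{eq:series}) defines a measure which satisfies (1) and (2).

\begin{proof}
Evaluate the series on a clopen set $A$. By Claim 2(b) and (\ref{eq:small}), only finitely many terms have norm at least $\varepsilon$. So the series converges if $G$ is complete. If $S$ is compact, then Claim 2(b) with $K=S$ shows that only finitely many terms are non-zero. Thus $\pi$ is defined and satisfies (2). It is additive, and $\|\pi\|_\infty\le\|\mu\|_\infty$.

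If $A$ misses the compact set $K_\varepsilon'\times K_\varepsilon'$, then $|\pi(A)|\le\varepsilon$ by (\ref{eq:small}). So $\pi$ is tight. If $A$ misses $S\times S$, then $\pi(A)=0$. This gives (1).
\end{proof}

\claim{4} $\pi$ is a plan for $\mu$.

\begin{proof}
Let $U$ be clopen. By Claim 1,
$$1_U\circ r_n=1_U(x_0)+\sum_{1\le k\le n}\big(1_U(x_k)-1_U(y_k)\big)1_{B_k}.$$
So $r_n^{-1}(U)$ is clopen. Since $\mu(X)=0$, we get
$$\mu(r_n^{-1}(U))=\sum_{1\le k\le n}\big(1_U(x_k)-1_U(y_k)\big)\mu(B_k).$$
The right hand side tends to $\partial\pi(U)$. By Claim 2(c), for large $n$ the symmetric difference of $U$ and $r_n^{-1}(U)$ misses $K_\varepsilon$, and then $|\mu(r_n^{-1}(U))-\mu(U)|<\varepsilon$. So the left hand side tends to $\mu(U)$.
\end{proof}

\claim{5} If $x\ne y$ and $N_\pi(x,y)>0$, then $(x,y)=(x_n,y_n)$ for some $n$, and $N_\pi(x,y)\le|\mu(B_n)|$.

\begin{proof}
Take $0<\varepsilon<N_\pi(x,y)$. For $0<\eta\le d(x,y)$ the function $d$ is constant on $A:=B(x,\eta)\times B(y,\eta)$. So $A$ misses the diagonal and, by Claim 2(a), contains only finitely many pairs $(x_n,y_n)$ with $n\in I(K_\varepsilon)$. Decreasing $\eta$, we may assume that $A\setminus\{(x,y)\}$ contains none of them. If $(x,y)$ were not such a pair, then (\ref{eq:small}) would give $N_\pi(x,y)\le\varepsilon$. Hence $(x,y)=(x_n,y_n)$ for a unique $n$. Now (\ref{eq:small}) gives $N_\pi(x,y)\le\max\{\varepsilon,|\mu(B_n)|\}$, and the claim follows.
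\end{proof}

Finally, $c=h\circ d$ vanishes on the diagonal, and $c\ge h(r)$ on $\Gamma(B(x,r))$. By Claim 5,
$$C_c(\pi)\le\sup_n h(\rho_n)|\mu(B_n)|\le\sup_{x,r}h(r)|\mu(B(x,r))|\le W_c(\mu).$$
Together with Lemma \ref{l:weak} this proves (3).
\end{proof}

Let us deduce (\ref{eq:MS}). In \cite{MS} one has an ultra-pseudometric $d$ on $\overline X=X\cup\{\mathbf 0\}$, where $\mathbf 0$ is the zero of the free $\F$-vector space $L_\F(X)$. The number $\|u\|$ is the infimum of $\max_k|s_k|d(a_k,b_k)$ over all finite decompositions $u=\sum s_k(a_k-b_k)$ with $s_k\in\F$ and $a_k,b_k\in\overline X$. Give $\overline X$ the discrete topology and associate with $u=\sum\lambda_iz_i$ the balanced measure $\mu_u=\sum\lambda_i(\delta_{z_i}-\delta_{\mathbf 0})$. Then $G_{\mu_u}=G_u$, and for $u\ne\mathbf 0$ the set $\supp\mu_u$ is the support of $u$ in the sense of \cite{MS}.

\begin{corol}\label{c:finite}
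Let $\F$ be any NA valued field, and let $u\ne\mathbf 0$ have $m$ support points. Then $\|u\|$ is attained by a decomposition with $m-1$ terms which uses only support points. Each of its coefficients is the sum of a subfamily of the $\lambda_i$.
\end{corol}
\begin{proof}
Let $\varepsilon>0$ be smaller than all positive distances in $S=\supp\mu_u$. Define an ultra-metric $d'$ on $\overline X$ by $d'(x,y)=\max\{d(x,y),\varepsilon\}$ for $x\ne y$. Put $h(r)=r$ for $r>\varepsilon$ and $h(r)=0$ otherwise. Then $c:=h\circ d'\le d$, with equality on $S\times S$. Theorem \ref{t:ultra}, applied to $d'$, gives a decomposition $u=\sum_{n=1}^{m-1}\mu_u(B_n)(x_n-y_n)$ of max-cost $W_c(\mu_u)$. Any decomposition $u=\sum s_k(a_k-b_k)$ defines a plan $\sum s_k\delta_{(a_k,b_k)}$ for $\mu_u$. By Lemma \ref{l:weak}, $\max_k|s_k|d(a_k,b_k)\ge W_c(\mu_u)$.
\end{proof}

\section{Continuous costs}\label{s:cont}

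On compact spaces the strong triangle inequality for the cost can be dropped, still without any assumption on $G$. We use the classical cut property of minimum spanning trees.

\begin{thm}\label{t:cont}
Let $X$ be a compact space, $c:X\times X\to[0,\infty)$ be continuous and $\mu$ be a balanced $G$-valued measure.
\begin{enumerate}
\item $W_c(\mu)$ is the infimum of the costs of $G_\mu$-valued plans for $\mu$.
\item If $c$ vanishes on the diagonal and $W_c(\mu)>0$, then this infimum is attained.
\end{enumerate}
In particular, it is attained for every $\mu$ if $c$ is a continuous metric.
\end{thm}
\begin{proof}
Put $w=W_c(\mu)$ and fix $\varepsilon>0$. Choose a partition of $X$ into nonempty clopen sets $P_1,\dots,P_k$ such that $c$ oscillates by at most $\varepsilon$ on each $P_i\times P_j$.

Give the edge $\tau=\{i,j\}$ of the complete graph on $\{1,\dots,k\}$ the weight $c(x_\tau,y_\tau)$, where $(x_\tau,y_\tau)$ minimizes $c$ on $(P_i\times P_j)\cup(P_j\times P_i)$. Let $T$ be a spanning tree of least total weight. Deleting $\tau\in T$ splits the cells $P_i$ into two classes. Let $U_\tau$ be the union of the class which contains the cell of $x_\tau$. Then
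$$c(x_\tau,y_\tau)=\min_{\Gamma(U_\tau)}c,$$
since otherwise $\tau$ could be exchanged for a lighter edge. Therefore
$$\pi_0:=\sum_{\tau\in T}\mu(U_\tau)\delta_{(x_\tau,y_\tau)}$$
has cost at most $w$. An edge $\tau\ni i$ contributes to $\partial\pi_0(P_i)$ minus the measure of the side of $\tau$ which does not contain $P_i$. These sides partition $X\setminus P_i$, so $\partial\pi_0(P_i)=\mu(P_i)$. Thus $\nu:=\mu-\partial\pi_0$ is $G_\mu$-valued, $\|\nu\|_\infty\le\|\mu\|_\infty$, and $\nu(P_i)=0$ for all $i$.

Let $m_i$ be the minimum of $c$ on $E_i:=(P_i\times X)\cup(X\times P_i)$. For a clopen $U\subseteq P_i$ we have $\Gamma(U)\subseteq E_i$, whence $|\mu(U)|m_i\le w$. Also $|\mu(U_\tau)|m_i\le w$ whenever $i\in\tau\in T$. It follows that
\begin{equation}\label{eq:mi}
|\nu(U)|\,m_i\le w\qquad\text{for all clopen }U\subseteq P_i.
\end{equation}
There is $p_i\in X$ such that $c\le m_i+\varepsilon$ on $P_i\times\{p_i\}$ or on $\{p_i\}\times P_i$. Accordingly, put
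$$\pi_i(A):=\nu(\{x\in P_i:(x,p_i)\in A\})\quad\text{or}\quad\pi_i(A):=-\nu(\{x\in P_i:(p_i,x)\in A\}).$$
In both cases $\partial\pi_i(U)=\nu(U\cap P_i)$, because $\nu(P_i)=0$, and
$$C_c(\pi_i)\le(m_i+\varepsilon)\sup_{U\subseteq P_i}|\nu(U)|.$$
So $\pi=\pi_0+\pi_1+\dots+\pi_k$ is a $G_\mu$-valued plan for $\mu$. By (\ref{eq:mi}) its cost is at most $w+\varepsilon\|\mu\|_\infty$. With Lemma \ref{l:weak} this proves (1).

If $c$ vanishes on the diagonal, then all $m_i$ are zero. Hence $C_c(\pi)\le\max\{w,\varepsilon\|\mu\|_\infty\}$, and (2) follows by taking $\varepsilon$ small. Finally, a continuous metric has a positive minimum on every nonempty $\Gamma(U)$. In this case $w=0$ only for $\mu=0$.
\end{proof}

\section{Extension of contractions}\label{s:ext}

By (\ref{eq:plan}), a plan is an extension of the homomorphism $\nabla f\mapsto\int f\,d\mu$. To control the group in which it takes values we need a Hahn--Banach theorem over $\Z$. We begin by adapting Ingleton's argument \cite{Ing} to groups with divisible balls. For related material on injective normed modules see Kelly \cite{Ke}.

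\begin{lemma}\label{l:inj}
Let $J$ be a spherically complete ultra-normed group such that all groups $J_{\le t}$ are divisible. Let $D$ be a subgroup of an ultra-seminormed group $(M,\|\cdot\|)$. Then every contraction $\varphi:D\to J$ extends to a contraction $M\to J$.
\end{lemma}
\begin{proof}
By Zorn's lemma we may assume that $M=D+\Z v$. The formula $\rho(n):=\dist(nv,D)$ defines an ultra-seminorm on $\Z$. For fixed $n\ge1$ the balls $\varphi(u)+J_{\le\|nv-u\|}$, $u\in D$, form a chain. Let $b_n$ be a common point. For $k\ge1$ and $u\in D$, both $kb_n$ and $b_{kn}$ lie within $\|nv-u\|$ of $\varphi(ku)$. Hence
\begin{equation}\label{eq:bn}
|kb_n-b_{kn}|\le\rho(n).
\end{equation}

Put $m_0=1$. If $\{m\in\Z:\rho(m)<\rho(m_k)\}$ contains a non-zero integer, let $m_{k+1}$ be the positive generator of this subgroup. Otherwise, stop. The subgroups decrease strictly, so $m_{k+1}$ is a proper multiple of $m_k$.

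We choose $a_k\in J$ with $m_ka_k=b_{m_k}$, starting from $a_0=b_1$. By (\ref{eq:bn}), the element $b_{m_{k+1}}-m_{k+1}a_k$ lies in the divisible group $J_{\le\rho(m_k)}$. So we can choose $a_{k+1}\in a_k+J_{\le\rho(m_k)}$. The balls $a_k+J_{\le\rho(m_k)}$ then decrease. Let $a$ be a common point.

Given $n\ge1$, take the largest $k$ such that $m_k$ divides $n$. Then $\rho(n)=\rho(m_k)$. By (\ref{eq:bn}),
$$|na-b_n|=\Big|n(a-a_k)+\frac n{m_k}b_{m_k}-b_n\Big|\le\rho(n).$$
Therefore $|na-\varphi(u)|\le\|nv-u\|$ for all $u\in D$ and $n\ge1$, and hence for all $n\in\Z$. This inequality shows that $nv-u\mapsto na-\varphi(u)$ is a well defined contraction extending $\varphi$.
\end{proof}

\begin{thm}[Extension Theorem]\label{t:ext}
Let $G$ be a spherically complete ultra-normed group such that all groups $G_{\le t}$ are cotorsion. Let $D$ be a subgroup of an ultra-seminormed group $M$ such that
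\begin{equation}\label{eq:pure}
\dist(nv,D)=\dist(v,D)\qquad\forall v\in M,\ n\ge1.
\end{equation}
Then every contraction $\varphi:D\to G$ extends to a contraction $M\to G$.
\end{thm}

\begin{proof}
We first extend $\varphi$ with values in a larger group and then correct the extension.

\claim{1} $G$ embeds isometrically into a group $J$ which satisfies the assumptions of Lemma \ref{l:inj}.

\begin{proof}
Let $J$ be the group of all families $\theta=(\theta_g)_{g\in G\setminus\{0\}}$ in $\Q/\Z$ with
$$|\theta|:=\sup\{|g|:\theta_g\ne0\}<\infty.$$
Each $J_{\le t}$ is a power of $\Q/\Z$, so it is divisible. A ball of radius $t$ prescribes exactly the coordinates with $|g|>t$. For a chain of balls these prescriptions agree, and setting the remaining coordinates equal to zero gives a common point.

For $g\ne0$ choose a homomorphism $\chi_g:G\to\Q/\Z$ which vanishes on the subgroup $\{a:|a|<|g|\}$ but not at $g$. Then $a\mapsto(\chi_g(a))_g$ is an isometric embedding.
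\end{proof}

We regard $G$ as a subgroup of $J$. Give $\bar J:=J/G$ the quotient ultra-seminorm, and let $\pr:J\to\bar J$ be the quotient map.

\claim{2} $\pr(J_{\le t})=\bar J_{\le t}$ for all $t\ge0$, and $\bar J$ satisfies the assumptions of Lemma \ref{l:inj}.

\begin{proof}
For $\theta\in J$ the balls $a+G_{\le|\theta-a|}$, $a\in G$, form a chain. A common point $a^*$ satisfies $|\theta-a^*|\le|\theta-a|$ for all $a\in G$. So every coset of $G$ has an element of least norm, which is the first assertion. It follows that $\bar J$ is ultra-normed and that all $\bar J_{\le t}$ are divisible. It also follows that a decreasing sequence of balls in $\bar J$ with decreasing radii can be lifted, term by term, to such a sequence in $J$. Hence $\bar J$ is spherically complete.
\end{proof}

\claim{3} Let $V$ be a $\Q$-vector space with an ultra-seminorm such that $\|sv\|=\|v\|$ for all $v\in V$ and $s\in\Q\setminus\{0\}$. For every contraction $\psi:V\to\bar J$ there is a contraction $\ell:V\to J$ with $\pr\circ\,\ell=\psi$.

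\begin{proof}
By Zorn's lemma it suffices to extend such a lifting $\ell$ from a subspace $V_0$ to $V_0\oplus\Q v$, where $v\notin V_0$. Put $v_n=v/n!$. The number $t:=\dist(v_n,V_0)$ does not depend on $n$.

For fixed $n\geq1$ the balls $\ell(w)+J_{\le\|v_n-w\|}$, $w\in V_0$, form a chain. By Claim 2, applied to $\psi(v_n-w)$, each of them meets the coset $\pr^{-1}(\psi(v_n))$. Their traces on this coset are translates of balls of $G$. Since $G$ is spherically complete, there is $\theta_n\in J$ such that
\begin{equation}\label{eq:theta}
\pr(\theta_n)=\psi(v_n),\qquad|\theta_n-\ell(w)|\le\|v_n-w\|\quad\forall w\in V_0.
\end{equation}
The element $b_n:=\theta_n-(n+1)\theta_{n+1}$ belongs to $G$. For every $w\in V_0$ we have
$$b_n=\big(\theta_n-\ell((n+1)w)\big)-(n+1)\big(\theta_{n+1}-\ell(w)\big),$$
and both terms have norm at most $\|v_{n+1}-w\|$. So $b_n\in G_{\le t}$.

Let $(a_n)$ be a solution of (\ref{eq:cot}) in the cotorsion group $G_{\le t}$. The elements $\theta_n':=\theta_n-a_n$ still satisfy (\ref{eq:theta}), and now $\theta'_n=(n+1)\theta'_{n+1}$. Hence
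$$\ell(kv_n-w):=k\theta_n'-\ell(w)\qquad(k\in\Z,\ n\ge1,\ w\in V_0)$$
is a well defined homomorphism lifting $\psi$ on $V_0\oplus\Q v$. It is a contraction, since for $k\ne0$
\[
|k\theta'_n-\ell(w)|\le|\theta'_n-\ell(w/k)|\le\|v_n-w/k\|=\|kv_n-w\|.\qedhere
\]
\end{proof}

Now give $Q:=M/D$ the quotient ultra-seminorm. By (\ref{eq:pure}), $\|nq\|=\|q\|$ for $q\in Q$ and $n\ge1$. So $\|q\otimes\frac1n\|:=\|q\|$ is a well defined ultra-seminorm on $V:=Q\otimes\Q$, invariant under non-zero rational scalars. The natural map $j:M\to V$ vanishes on $D$ and satisfies $\|j(v)\|=\dist(v,D)$.

By Lemma \ref{l:inj}, $\varphi$ extends to a contraction $\Phi:M\to J$. Since $\pr\circ\,\Phi$ vanishes on $D$, we have $|\pr\Phi(v)|\le\|j(v)\|$. Thus $\pr\circ\,\Phi=\psi\circ j$ for a contraction $\psi:j(M)\to\bar J$. By Claim 2 and Lemma \ref{l:inj}, $\psi$ extends to a contraction on $V$. Let $\ell:V\to J$ be its lifting from Claim 3. Then $\Phi-\ell\circ j$ is a contraction which extends $\varphi$ and takes values in $\ker\pr=G$.
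\end{proof}

\section{$G$-value property for lower semicontinuous costs}\label{s:main}

\subsection{Ultra-normed groups}

\begin{thm}[Characterization of the $G$-value property]\label{t:main}
For an ultra-normed group $G$ the following are equivalent.
\begin{enumerate}
\item $G$ is spherically complete, and $G_{\le t}$ is cotorsion for every $t>0$.
\item Let $X$ be a compact space, $\kappa:X\times X\to[0,\infty)$ be upper semicontinuous and $\mu$ be a balanced $G$-valued measure on $X$ such that
\begin{equation}\label{eq:cut}
|\mu(U)|\le\sup_{\Gamma(U)}\kappa\qquad\text{for all clopen }U.
\end{equation}
Then $\mu$ has a $G$-valued plan $\pi$ with $N_\pi\le\kappa$.
\item For every compact space $X$ and every lower semicontinuous $c:X\times X\to[0,\infty]$, every balanced $G$-valued measure $\mu$ on $X$ has a $G$-valued plan $\pi$ with $C_c(\pi)=W_c(\mu)$.
\item Condition (3) holds for compact metrizable spaces.
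\end{enumerate}
\end{thm}

\begin{proof}
(1) $\Rightarrow$ (2): The function $\kappa$ is bounded. So
$$\|g\|:=\sup\{\kappa(e):g(e)\ne0\}$$
is an ultra-seminorm on $M:=C(X\times X,\Z)$. Let $D:=\{\nabla f:f\in C(X,\Z)\}$ and $\varphi(\nabla f):=\int f\,d\mu$. This is well defined, because $\mu$ is balanced and $\nabla f=0$ only for constant $f$. If $U$ is a level set of $f$, then $\nabla f$ has no zeros on $\Gamma(U)$. So $|\mu(U)|\le\|\nabla f\|$ by (\ref{eq:cut}). Hence $\varphi:D\to G$ is a contraction.

We check (\ref{eq:pure}). Let $g\in M$, $f\in C(X,\Z)$ and $n\ge1$. If $f(x)-f(y)=ng(x,y)$, then $\lfloor f(x)/n\rfloor-\lfloor f(y)/n\rfloor=g(x,y)$. Consequently,
$$\|g-\nabla\lfloor f/n\rfloor\|\le\|ng-\nabla f\|.$$
Thus $\dist(g,D)\le\dist(ng,D)$. The opposite inequality always holds.

By Theorem \ref{t:ext}, $\varphi$ extends to a contraction $\widetilde\varphi:M\to G$. Put $\pi(A):=\widetilde\varphi(1_A)$. Then $|\pi(A)|\le\sup_A\kappa$. So $\pi$ is a measure, and $N_\pi\le\kappa$ by upper semicontinuity. Finally, $\partial\pi(U)=\varphi(\nabla1_U)=\mu(U)$.

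\medskip
(2) $\Rightarrow$ (3): Put $w=W_c(\mu)\in[0,\infty]$ and
\begin{equation}\label{eq:kappa}
\kappa(e):=\max\{s\in[0,\|\mu\|_\infty]:\ s\,c(e)\le w\}.
\end{equation}
For $0<s\le\|\mu\|_\infty$ the set $\{\kappa\ge s\}=\{c\le w/s\}$ is closed. So $\kappa$ is upper semicontinuous. If $\mu(U)\ne0$, then $\Gamma(U)$ is nonempty and compact, and $c$ attains its minimum on $\Gamma(U)$ at some point $e$. Since $|\mu(U)|c(e)\le w$, we get $\kappa(e)\ge|\mu(U)|$. This proves (\ref{eq:cut}). A plan with $N_\pi\le\kappa$ has cost at most $w$, and Lemma \ref{l:weak} gives equality.

\medskip
(3) $\Rightarrow$ (4) is trivial. For (4) $\Rightarrow$ (1) we assume (4) and prove two claims.

\claim{1} $G$ is spherically complete.

\begin{proof}
Let $z_n+G_{\le t_n}$, $n\ge1$, be a decreasing sequence of balls whose radii decrease strictly to $t\ge0$. Put $b_n=z_{n+1}-z_n$, so that $|b_n|\le t_n$. On the convergent sequence $X=\{1,2,\dots\}\cup\{\infty\}$ consider the balanced measure
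$$\mu=\sum_{n\ge1}b_n(\delta_n-\delta_{n+1}).$$
On every clopen set this sum is finite. Put $c(n,n+1)=1/t_n$ for all $n\geq 1$, and $c=1/t$ at all other pairs, where $1/0=\infty$. The pairs $(n,n+1)$ are isolated and $t_n\to t$. So $c:X\times X\to[0,\infty]$ is continuous.

If $\mu(U)\ne0$, let $n$ be the least integer with $(n,n+1)\in\Gamma(U)$. Then $|\mu(U)|\le t_n$ and $\inf_{\Gamma(U)}c\le1/t_n$. Hence $W_c(\mu)\le1$, and by (4) there is a plan $\pi$ with $C_c(\pi)\le1$.

Let $f_m(x)=\min\{x,m\}$. Then $\int f_m\,d\mu=z_1-z_m$. The function $1+\nabla f_m$ vanishes at the pairs $(n,n+1)$ with $n<m$, and $N_\pi\le t_m$ at all other pairs. By (\ref{eq:int}) and (\ref{eq:plan}),
$$|\pi(X\times X)+z_1-z_m|=\Big|\int(1+\nabla f_m)\,d\pi\Big|\le t_m.$$
So $z_1+\pi(X\times X)$ belongs to all the given balls.
\end{proof}

\claim{2} $G_{\le t}$ is cotorsion for every $t>0$.

\begin{proof}
Let $(b_n)_{n\ge1}$ be a sequence in $G_{\le t}$. Take $X=\varprojlim\Z/n!\Z$ and
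$$\mu=\sum_{k\ge1}b_k(\delta_0-\delta_{k!}).$$
Since $k!\to0$ in $X$, this sum is finite on every clopen set. Let $c=1$ on the closed set $E=\{(x,x+1):x\in X\}$ and $c=\infty$ elsewhere. A clopen set $U\ne\emptyset,X$ is a union of residue classes modulo some $n!$, so $\Gamma(U)$ meets $E$. Hence $W_c(\mu)\le t$. By (4) there is a plan $\pi$ such that $N_\pi\le t$ on $E$ and $N_\pi=0$ outside $E$.

Let $s_n(x)\in\{0,\dots,n!-1\}$ be the residue of $x$ modulo $n!$, and let $U_n=\{x:s_n(x)=n!-1\}$. The function $f_n=(s_{n+1}-s_n)/n!$ belongs to $C(X,\Z)$. It equals $1$ at $n!$, and it vanishes at $0$ and at $k!$ for $k\ne n$. So $\int f_n\,d\mu=-b_n$. Also $s_n(x)-s_n(x+1)=n!\,1_{U_n}(x)-1$, whence
$$\nabla f_n(x,x+1)=(n+1)1_{U_{n+1}}(x)-1_{U_n}(x).$$
Put $a_n=\pi(U_n\times X)$. By Lemma \ref{l:N}, $a_n\in G_{\le t}$. By (\ref{eq:int}), the integral of a function with respect to $\pi$ depends only on its restriction to $E$. So (\ref{eq:plan}) gives $-b_n=(n+1)a_{n+1}-a_n$. This is a solution of (\ref{eq:cot}).
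\end{proof}

The two claims give (1).
\end{proof}

\subsection{Valued fields}

\begin{thm}[Non-archimedean Kantorovich duality]\label{t:fields}
Let $\F$ be a complete NA valued field.
\begin{enumerate}
\item For every compact space $X$, every lower semicontinuous $c:X\times X\to[0,\infty]$ and every balanced $\F$-valued measure $\mu$ on $X$,
$$\inf\{C_c(\pi):\ \pi\text{ is an $\F$-valued plan for }\mu\}=W_c(\mu).$$
\item This infimum is attained for all $X,c,\mu$ if and only if $\F$ is spherically complete. Otherwise, attainment fails already for a finite continuous cost on a convergent sequence.
\item Suppose that $|p|<1$ in $\F$ for some prime $p$. Then an additive subgroup $G$ of $\F$ satisfies the conditions of Theorem \ref{t:main} if and only if it is spherically complete. If the valuation is also discrete, these are exactly the closed subgroups.
\end{enumerate}
\end{thm}
\begin{proof}
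Suppose that $|p|<1$ for some prime $p$, and let $H$ be a closed bounded subgroup of $\F$. For $b_n\in H$ the series
$$a_n=\sum_{k\ge n}\frac{k!}{n!}\,b_k$$
have integer coefficients tending to zero in $\F$. So they converge in $H$, and they solve (\ref{eq:cot}). Thus $H$ is cotorsion. Since spherically complete subgroups are closed, (3) follows.

If there is no such prime, then each $\F_{\le t}$ is a $\Q$-vector space, and (\ref{eq:cot}) can be solved recursively from $a_1=0$. So in both cases all groups $\F_{\le t}$ are cotorsion.

(1) Fix $\lambda>1$. For $a\ne0$ let $|a|'$ be the least number $\lambda^k$, $k\in\Z$, with $\lambda^k\ge|a|$, and put $|0|'=0$. This is an ultra-norm on the additive group of $\F$, and $|a|\le|a|'\le\lambda|a|$. Hence both norms have the same measures, and $(\F,|\cdot|')$ is complete and so spherically complete. Its balls around zero are among the groups $\F_{\le t}$. Apply Theorem \ref{t:main} to this ultra-normed group, and mark by a prime the quantities computed with $|\cdot|'$. We obtain a plan with
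$$C_c(\pi)\le C'_c(\pi)=W'_c(\mu)\le\lambda W_c(\mu).$$
Now let $\lambda\to1$ and use Lemma \ref{l:weak}.

(2) If $\F$ is spherically complete, apply Theorem \ref{t:main}. Otherwise, take a decreasing sequence of balls with empty intersection and strictly decreasing radii. By completeness the radii tend to some $t>0$. So the cost constructed in Claim 1 of Theorem \ref{t:main} is finite and continuous. The proof of that claim shows that $W_c(\mu)\le1$ and that no plan has cost at most $1$.
\end{proof}

\subsection{Prescribed marginals}

The classical formulation, with separate sources and targets, is covered as well. A \emph{coupling} of measures $\mu$ on $X$ and $\nu$ on $Y$ is a measure on $X\times Y$ with marginals $\mu$ and $\nu$. Its cost is again $\sup N_\pi c$.

\begin{corol}
Let $G$ satisfy the conditions of Theorem \ref{t:main}. Let $\mu,\nu$ be $G$-valued measures on compact spaces $X,Y$ with $\mu(X)=\nu(Y)$, and let $c:X\times Y\to[0,\infty]$ be lower semicontinuous. Then there is an optimal $G$-valued coupling, and its cost is
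$$w:=\sup_{U,V}\ |\mu(U)-\nu(V)|\cdot\inf\{c(x,y):1_U(x)\ne1_V(y)\},$$
where $U\subseteq X$ and $V\subseteq Y$ are clopen.
\end{corol}
\begin{proof}
For a coupling $\pi$ we have $\mu(U)-\nu(V)=\pi(U\times(Y\setminus V))-\pi((X\setminus U)\times V)$. So its cost is at least $w$, by Lemma \ref{l:N}.

On $Z=X\sqcup Y$ consider the balanced measure $\sigma(U\sqcup V)=\mu(U)-\nu(V)$. Define $\kappa$ on the clopen set $X\times Y$ by (\ref{eq:kappa}), with $\sigma$ in place of $\mu$, and put $\kappa=0$ on the rest of $Z\times Z$. As before, $\kappa$ is upper semicontinuous. If $\mu(U)\ne\nu(V)$, then the compact set $\{(x,y)\in X\times Y:1_U(x)\ne1_V(y)\}$ is nonempty. At a point where $c$ is minimal on this set we have $\kappa\ge|\mu(U)-\nu(V)|$. So $\sigma$ satisfies (\ref{eq:cut}) and has a plan with $N_\pi\le\kappa$. This plan vanishes outside $X\times Y$. It is therefore a coupling of cost at most $w$.
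\end{proof}

\section{Appendix}

The first example shows that the assumption $W_c(\mu)>0$ in Theorem \ref{t:cont}(2) is needed. It also shows that the integer value property may fail for a continuous cost, even when $\mu$ consists of two atoms.

\begin{example}
Let $X=\Z_p$, $\F=\Q_p$ and $c(x,y)=|y-x|_p\,|y-x-1|_p$. Take $a\in\Z_p\setminus\Q$ and $\mu=\delta_0-\delta_a$, so that $G_\mu=\Z$. Every nonempty $\Gamma(U)$ contains a pair $(x,x+1)$. Hence $W_c(\mu)=0$, and by Theorem \ref{t:fields}(3) there is a $\Z_p$-valued plan of cost zero.

Let $\pi$ be any $\Q_p$-valued plan of cost zero. It vanishes on every clopen set which misses $\{c=0\}$. Put $A=\{(x,y):y\equiv x+1\pmod p\}$, and let $s_n(x)\in\{0,\dots,p^n-1\}$ be the residue of $x$ modulo $p^n$. On $\{c=0\}$ the values of $1_A+\nabla s_n$ are divisible by $p^n$. Therefore
$$|\pi(A)-s_n(a)|_p=\Big|\int(1_A+\nabla s_n)\,d\pi\Big|_p\le p^{-n}\|\pi\|_\infty.$$
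It follows that $\pi(A)=a$. So no optimal plan is $\Z$-valued, or even $\Q$-valued.
\end{example}

Theorem \ref{t:ultra} needs no compactness of $X$, and Theorem \ref{t:cont} needs no strong triangle inequality. The second example shows that the two assumptions cannot be dropped simultaneously, over any field.

\begin{example}
Let $X=\{a,b,z_1,z_2,\dots\}$. Put $d(a,z_n)=d(b,z_n)=1+\frac1n$, and let all other distances between distinct points be $2$. Then $d$ is a metric which induces the discrete topology. For $\mu=\delta_a-\delta_b$ the plan $\delta_{(a,z_n)}+\delta_{(z_n,b)}$ has cost $1+\frac1n$. By Lemma \ref{l:weak} with $U=\{a\}$, every plan has cost greater than $1$. So the infimum is $1$ and it is not attained.
\end{example}

\section{Some open problems}

\begin{enumerate}
\item Describe the continuous costs on a given compact space for which optimal plans exist over every complete NA valued field.
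\item Find a dual formula for lower semicontinuous costs on non-compact spaces.
\item Study the $G$-value property for three or more marginals. Our verification of (\ref{eq:pure}) by rounding is specific to differences of two terms.
\end{enumerate}

\end{document}
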